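\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,latexsym}

\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\S{\mathfrak{S}}
\def\T{\mathfrak{T}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\eav}{\varepsilon_{av}}
\newcommand{\E}{\mathsf{E}\,}
\newcommand{\diag}{\mathrm{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcounter{example}
\newenvironment{example}{\par\medskip\refstepcounter{example}\textbf{Example \theexample.}}{\par\medskip}

\begin{document}

\title{On the maximal Holevo quantity of ensembles with individually bounded distances to the average state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large can the Holevo quantity of a discrete ensemble be if its probabilities $p_i$ are fixed, its $i$-th state lies within trace distance $\eps_i$ of the average state, and the dimension is unrestricted? For all such data we give an explicit answer with error at most $\log(2e)\sum_ip_i\eps_i$. As $\max_ip_i\to0$, the answer equals $\sum_ip_i\eps_i\log(1/p_i)$ minus the cumulative residual entropy of the numbers $\eps_i$, up to a uniformly vanishing error.

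Commuting ensembles suffice to reach both approximations. Nevertheless, for any finite number $m\geq4$ of states there are data for which a noncommuting ensemble has a strictly larger Holevo quantity than every commuting one.
\end{abstract}

\section{Introduction and preliminaries}

Let $\mu=\{p_i,\rho_i\}_{i\in I}$ be a finite or countable ensemble of quantum states. No measurement can extract more information about the label $i$ than the Holevo quantity \cite{H-73}
$$
\chi(\mu)\doteq\sum_{i\in I}p_iD(\rho_i\|\bar\rho),\qquad \bar\rho=\sum_{i\in I}p_i\rho_i .
$$
Trace distances are often easier to control than entropies, so one would like to estimate $\chi(\mu)$ through the numbers $\eps_i=\frac12\|\rho_i-\bar\rho\|_1$ and their mean $\eav=\sum_ip_i\eps_i$.

Two estimates of this kind are closest to our subject. Improving on \cite{HUB} by means of the entropic inequality of \cite{DCo}, Shirokov \cite[Proposition 1]{Sh} obtained the bound
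\begin{equation}\label{Sh}
\chi(\mu)\leq\eav H\left(\left\{\frac{p_i\eps_i}{\eav}\right\}_{i\in I}\right)+\sum_{i\in I}p_ih(\eps_i),
\end{equation}
provided that $\bar\rho$ or $\{p_i\}$ has finite entropy. Here $H$ is the Shannon entropy and $h$ is the binary entropy. Audenaert's inequality for the skew divergence \cite[Theorem 9]{Aud}, applied to each state separately, gives
\begin{equation}\label{Aud}
\chi(\mu)\leq\sum_{i\in I}p_i\eps_i\frac{\log(1/p_i)}{1-p_i}.
\end{equation}
The sharp continuity bounds for the conditional entropy \cite{DCo,BLT,BCKLZ} give estimates in terms of $\eav$ and the number of states. The classical problem of maximizing the information under a constraint on $\eav$ was studied by Pinsker \cite{Pin} and Prelov \cite{Pre}.

We ask for the \emph{best} estimate in terms of the full data appearing in (\ref{Sh}). Fix a probability distribution $\{p_i\}_{i\in I}$ with all $p_i>0$ and arbitrary numbers $\eps_i\in[0,1]$ with $\eav\doteq\sum_ip_i\eps_i>0$. Put
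$$
F\doteq\sup\left\{\chi(\{p_i,\rho_i\})\;:\;\tfrac12\|\rho_i-\bar\rho\|_1\leq\eps_i\ \ \forall i\in I\right\},
$$
with no restriction on the dimension, and let $F_c$ be the same supremum over ensembles of commuting states. To our knowledge, neither quantity has been studied for general $\{\eps_i\}$. The answer involves the tail function
$$
W(u)\doteq\sum_{i:\,\eps_i>u}p_i,\quad u\in[0,1],\qquad\textrm{for which}\quad\int_0^1W(u)\,du=\eav .
$$

In Section 2 we prove an inequality which compares all the states of a discrete or continuous ensemble with a single operator $\tau\geq\bar\rho$.\smallskip

In Section 3 we build $\tau$ from the common average state of the auxiliary ensembles $\mu_\pm$ of \cite{HUB,Sh} and show that, for all data,
\begin{equation}\label{main}
B\leq F_c\leq F\leq B+\eav\log(2e),
\end{equation}
where
\begin{equation}\label{B}
B\doteq\inf_{\theta>0}B_\theta,\qquad B_\theta\doteq\sum_{i\in I}p_i\eps_i\log_+\frac{\theta}{p_i}+\int_0^1W(u)\log_+\frac{W(u)}{\theta}\,du .
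\end{equation}
If the $\eps_i$ are the actual distances of some ensemble, then the upper bound in (\ref{main}) is at most $4.4F$. In contrast, (\ref{Sh}) and (\ref{Aud}) can simultaneously exceed $F$ by an arbitrarily large factor. For small probabilities we also determine the constant term:
$$
F=\sum_{i\in I}p_i\eps_i\log\frac1{p_i}+\int_0^1W(u)\log W(u)\,du+o(1)\qquad\textrm{as }\ \max_ip_i\to0,
$$
uniformly in the data. We then show that $F>F_c$ for certain data with four or more states, so the exact problem does not reduce to a classical one. Finally, we derive a bound in terms of $\eav$ and either the number of states or the dimension.

We do not find the exact value of $F$ in general, and we do not know whether $F=F_c$ for three states.\bigskip

Throughout, $\H$ is a separable Hilbert space, $\T_+(\H)$ is the cone of positive trace class operators, and $\S(\H)$ is the set of states. The positive and negative parts of a Hermitian operator $A$ are denoted by $[A]_\pm$. Logarithms are natural, $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$ and $\eta(x)=-x\log x$, with $\eta(0)=0$. We also put
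$$
\psi(R)\doteq\frac{R\log R}{R-1}=\log R+\frac{\log R}{R-1}\quad(R>1),\qquad\psi(1)\doteq1 .
$$
The last fraction decreases in $R$ and does not exceed $1$.

The relative entropy $D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ is extended from states to $\T_+(\H)$ by the rule $D(a\rho\|b\sigma)=aD(\rho\|\sigma)+a\log(a/b)$. We need two known facts about it. The first is Donald's identity \cite{Don}
\begin{equation}\label{Don}
\sum_{i\in I}p_iD(\rho_i\|\tau)=\chi(\mu)+D(\bar\rho\|\tau),\qquad\tau\in\T_+(\H)\setminus\{0\}.
\end{equation}
The second is Frenkel's integral formula \cite{Fr}, in the form proved for any dimension by Jen\v{c}ov\'a \cite[Corollary 1]{Jen}: if $\rho,\omega\in\S(\H)$ and $\rho\leq R\,\omega$, then
$$
D(\rho\|\omega)=\int_0^R\Tr[\rho-\gamma\omega]_-\frac{d\gamma}{\gamma}+\log R+1-R .
$$
For a fixed $\tau\in\T_+(\H)$ and a state $\rho$ define
\begin{equation}\label{P}
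P_\rho(\gamma)\doteq1-\Tr[\rho-\gamma\tau]_+=\min_{0\leq M\leq I_\H}\left\{\Tr\rho(I_\H-M)+\gamma\Tr\tau M\right\}.
\end{equation}
Taking $\omega=\tau/\Tr\tau$ and rescaling $\gamma$, we can rewrite the integral formula as
\begin{equation}\label{Fr}
D(\rho\|\tau)=1+\log R-\int_0^RP_\rho(\gamma)\frac{d\gamma}{\gamma}\qquad\textrm{whenever }\ \rho\leq R\tau .
\end{equation}

\section{The main inequality}

\subsection{Discrete ensembles}

We begin with an estimate for a single state.

\begin{lemma}\label{L}
Let $\sigma\in\S(\H)$, $\tau\in\T_+(\H)$ and $\sigma\leq\tau$. There is a nonincreasing function $v:(0,1)\to[1,+\infty)$, depending only on $\sigma$ and $\tau$, such that $\int_0^1v(u)\,du\leq\Tr\tau$ and
\begin{equation}\label{L+}
D(\rho\|\tau)-D(\sigma\|\tau)\leq\eps\psi(R)+\int_0^\eps\log v(u)\,du
\end{equation}
for all $\eps\in[0,1]$, $R\geq1$ and $\rho\in\S(\H)$ satisfying $\frac12\|\rho-\sigma\|_1\leq\eps$ and $\rho\leq R\tau$.
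\end{lemma}

\textbf{Note:} The method of comparing the integrands in Frenkel's formula, including the use of convexity in $\gamma$, is taken from Berta, Lami and Tomamichel \cite[Theorem 1]{BLT}. Their bound is uniform in the pair $(\sigma,\tau)$. We retain the dependence on this pair through $v$, which plays the role of a decreasingly ordered likelihood ratio (cf.\ \cite{LHC}). The gain for ensembles comes from the fact that one function $v$ serves all values of $\eps$.\smallskip

\emph{Proof.} For $x\in[0,1]$ let
$$
f(x)=\inf\left\{\Tr\tau M\;:\;0\leq M\leq I_\H,\ \ \Tr\sigma(I_\H-M)\leq x\right\}.
$$
This function is convex, and
$$
1-x\leq f(x)\leq(1-x)\Tr\tau .
$$
The left inequality follows from $\tau\geq\sigma$, and the right one from the choice $M=(1-x)I_\H$. Let $-v$ be the right derivative of $f$ on $(0,1)$. Then $v$ is nonincreasing and $f(x)=\int_x^1v(u)\,du$ for $x\in(0,1]$. Hence $\int_0^1v(u)\,du\leq\Tr\tau$ and $v(x)\geq f(x)/(1-x)\geq1$. Since $v$ is nonincreasing, for any $a\in(0,1]$ and $\gamma>0$ we have
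\begin{equation}\label{min}
\min_{x\in[a,1]}\{x-a+\gamma f(x)\}=\int_a^1\min\{1,\gamma v(u)\}\,du .
\end{equation}

We may assume that $\eps>0$. Both $\rho$ and $\sigma$ are dominated by $R\tau$, so (\ref{Fr}) gives
\begin{equation}\label{diff}
D(\rho\|\tau)-D(\sigma\|\tau)=\int_0^R\left(P_\sigma(\gamma)-P_\rho(\gamma)\right)\frac{d\gamma}{\gamma}.
\end{equation}

Let $\gamma\leq1$. By (\ref{P}), $P_\sigma(\gamma)\leq x+\gamma f(x)$ for every $x$. Letting $a\to0$ in (\ref{min}), we obtain
$$
P_\sigma(\gamma)\leq\int_0^1\min\{1,\gamma v(u)\}\,du .
$$
Next, given $0\leq M\leq I_\H$, put $x=\max\{\eps,\Tr\sigma(I_\H-M)\}$. Then $\Tr\rho(I_\H-M)\geq x-\eps$ and $\Tr\tau M\geq f(x)$. So (\ref{P}) and (\ref{min}) with $a=\eps$ imply
$$
P_\rho(\gamma)\geq\int_\eps^1\min\{1,\gamma v(u)\}\,du .
$$
Thus the interval $(0,1]$ contributes to (\ref{diff}) at most
$$
\int_0^\eps\!\int_0^1\min\{1,\gamma v(u)\}\frac{d\gamma}{\gamma}\,du=\eps+\int_0^\eps\log v(u)\,du .
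$$

This settles the case $R=1$. If $R>1$ and $1\leq\gamma\leq R$, then $P_\sigma(\gamma)-P_\rho(\gamma)=\Tr[\rho-\gamma\tau]_+$. This convex function of $\gamma$ is at most $\eps$ at $\gamma=1$ and vanishes at $\gamma=R$. So the interval $[1,R]$ contributes at most
$$
\eps\int_1^R\frac{R-\gamma}{R-1}\frac{d\gamma}{\gamma}=\eps(\psi(R)-1).
$$
Adding the two contributions gives (\ref{L+}). $\Box$\medskip

Averaging over an ensemble leads to the following theorem, in which no entropy is assumed to be finite.

\begin{theorem}\label{T1}
Let $\mu=\{p_i,\rho_i\}_{i\in I}$ be an ensemble in $\S(\H)$ such that $\frac12\|\rho_i-\bar\rho\|_1\leq\eps_i\leq1$ for all $i$. Suppose that $\tau\in\T_+(\H)$, $\kappa\geq0$ and $R_i\geq1$ satisfy
$$
\bar\rho\leq\tau,\qquad\Tr\tau\leq1+\kappa,\qquad\rho_i\leq R_i\tau\quad\forall i\in I .
$$
Then, for every $s>0$,
\begin{equation}\label{M1}
\chi(\mu)\leq\sum_{i\in I}p_i\eps_i\psi(R_i)+s\kappa+\int_0^1\left(W(u)\log_+\frac{W(u)}{s}-(W(u)-s)_+\right)du .
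\end{equation}
Moreover,
\begin{equation}\label{M2}
\chi(\mu)\leq\sum_{i:\,\eps_i>0}p_i\eps_i\left(\psi(R_i)+\log\left(1+\frac{\kappa}{\eps_i}\right)\right).
\end{equation}
\end{theorem}

\emph{Proof.} Since $\bar\rho\leq\tau$, the quantity $D(\bar\rho\|\tau)$ is finite. By (\ref{Don}) and Lemma \ref{L} with $\sigma=\bar\rho$,
$$
\chi(\mu)\leq\sum_{i\in I}p_i\eps_i\psi(R_i)+\sum_{i\in I}p_i\int_0^{\eps_i}\log v(u)\,du,
$$
where $v\geq1$ and $\int_0^1(v(u)-1)\,du\leq\kappa$. Jensen's inequality on each interval $(0,\eps_i)$ gives (\ref{M2}).

The second sum also equals $\int_0^1W(u)\log v(u)\,du$. So (\ref{M1}) follows from the identity
$$
\max_{y\geq1}\,\{W\log y-s(y-1)\}=W\log_+\frac Ws-(W-s)_+ .\quad\Box
$$

\subsection{Continuous ensembles}

Let $\mu=\{\pi,\rho_x\}_{x\in\X}$, where $\pi$ is a probability measure on a measurable space $\X$ and $x\mapsto\rho_x$ is a measurable map into $\S(\H)$. In this case $\bar\rho=\int\rho_x\pi(dx)$ and $\chi(\mu)=\int D(\rho_x\|\bar\rho)\pi(dx)$.

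\begin{theorem}\label{T2}
Suppose that the hypotheses of Theorem \ref{T1} hold for $\mu=\{\pi,\rho_x\}_{x\in\X}$ with measurable functions $\eps_x$ and $R_x$. Then (\ref{M1}) and (\ref{M2}) hold with the averages over $\{p_i\}$ replaced by integrals with respect to $\pi$ and with $W(u)=\pi(\{x:\eps_x>u\})$.
\end{theorem}

\emph{Proof.} Identity (\ref{Don}) remains valid with the sum replaced by the integral \cite{HSh}. The rest of the previous proof is unchanged. $\Box$

\section{Applications}

\subsection{The maximal Holevo quantity for given $\{p_i\}$ and $\{\eps_i\}$}

Let $\mu=\{p_i,\rho_i\}_{i\in I}$ be any ensemble allowed in the definition of $F$, and let
$$
\Omega=\sum_{i\in I}p_i[\rho_i-\bar\rho]_+=\sum_{i\in I}p_i[\rho_i-\bar\rho]_- .
$$
Up to normalization, this is the average state of both ensembles $\mu_\pm$ in \cite{Sh}. We have $\Tr\Omega\leq\eav$ and $\rho_i\leq\bar\rho+[\rho_i-\bar\rho]_+\leq\bar\rho+\Omega/p_i$. Therefore, for each $\theta>0$, Theorem \ref{T1} applies with
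\begin{equation}\label{choice}
\tau=\bar\rho+\Omega/\theta,\qquad\kappa=\eav/\theta,\qquad R_i=\max\{1,\theta/p_i\}.
\end{equation}

\begin{theorem}\label{T3}
Let $\{p_i\}_{i\in I}$ be a finite or countable probability distribution with $p_i>0$, let $\eps_i\in[0,1]$ with $\eav>0$, and let $B\in[0,+\infty]$ be defined by (\ref{B}). Then
\begin{equation}\label{T3+}
B\leq F_c\leq F\leq B+\eav\log(2e).
\end{equation}
If, in addition, $p_j\eps_j\leq\eav/2$ for all $j$, then the right-hand side of (\ref{T3+}) is at most $(3+\log4)F_c\leq4.4F_c$.
\end{theorem}

\textbf{Note:} The additional condition always holds for the actual distances of an ensemble, because $p_j(\rho_j-\bar\rho)=-\sum_{i\neq j}p_i(\rho_i-\bar\rho)$. The constant $\log(2e)$ cannot be replaced by a number less than $\log2$: for two equiprobable orthogonal states $\eav=\frac12$, $B=\frac12\log2$ and $\chi=\log2$.\smallskip

\emph{Proof.} \emph{The upper bound.} Use (\ref{M1}) with the choice (\ref{choice}) and $s=\theta/2$. Then $\psi(R_i)\leq1+\log_+(\theta/p_i)$ and $s\kappa=\eav/2$. The integrand equals $W(u)\,g(W(u)/\theta)$, where
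$$
g(z)=0\quad(z\leq1/2),\qquad g(z)=\log(2z)-1+\frac1{2z}\quad(z\geq1/2).
$$
The function $g$ is nondecreasing and $g(z)\leq\log z+g(1)$ for $z\geq1$. So $g(z)\leq\log_+z+\log2-\frac12$ for all $z$, and
$$
\chi(\mu)\leq B_\theta+\eav\left(1+\tfrac12+\log2-\tfrac12\right)=B_\theta+\eav\log(2e).
$$

\emph{A family of commuting ensembles.} The measure $W(u)du$ on $[0,1]$ and the measure $\{p_j\eps_j\}$ on $I$ have the same total mass $\eav$. Let $\nu$ be any measure on $[0,1]\times I$ with these marginals. Write $\nu(du,j)=W(u)k_j(u)\,du$, where $\{k_j(u)\}_{j\in I}$ is a probability distribution for each $u$.

Let $U$ be uniform on $[0,1]$, let $J$ have the conditional distribution $\{k_j(U)\}$, and set $Y=(U,J)$. Define
$$
q_i=p_i\mathbf 1\{U\geq\eps_i\}+W(U)\mathbf 1\{J=i\},\qquad i\in I .
$$
In words, all labels with $\eps_i>U$ hand their probability to the label $J$. We have $\sum_iq_i=1$ and $\E q_i=p_i(1-\eps_i)+p_i\eps_i=p_i$. So there is a random variable $X$ with distribution $\{p_i\}$ whose conditional distribution given $Y$ is $\{q_i\}$.

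The total variation distance between the law of $Y$ given $X=i$ and the law of $Y$ equals
$$
\E(1-q_i/p_i)_+\leq\mathsf P(U<\eps_i)=\eps_i .
$$
Replacing $Y$ by a finite-valued function $Y'$ of $Y$ does not increase these distances. The conditional laws of $Y'$, viewed as diagonal matrices, thus form an admissible ensemble. Its Holevo quantity is the mutual information $I(X\!:\!Y')$, and the supremum of $I(X\!:\!Y')$ over all such $Y'$ is $I(X\!:\!Y)$ \cite{PinB}. Since $q_i\in\{0,p_i\}$ for $i\neq J$, we obtain
\begin{equation}\label{low}
F_c\geq I(X\!:\!Y)=\E q_J\log\frac{q_J}{p_J}.
\end{equation}
If $U<\eps_J$, then $q_J=W(U)\geq p_J$. Otherwise $q_J=W(U)+p_J$. In both cases $q_J\geq\max\{W(U),p_J\}$, so
\begin{equation}\label{low+}
F_c\geq\int\log_+\frac{W(u)}{p_j}\,\nu(du,j).
\end{equation}

\emph{The choice of $\nu$.} We match large values of $W$ with small probabilities. For $x\in(0,\eav)$ define $u(x)$ by $\int_0^{u(x)}W(u)\,du=x$. Divide $(0,\eav)$ into intervals of lengths $p_j\eps_j$, placed from right to left in order of decreasing $p_j$, and let $j(x)$ be the index of the interval containing $x$. Let $\nu$ be the image of Lebesgue measure under $x\mapsto(u(x),j(x))$. It has the required marginals.

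The function $a(x)=W(u(x))$ is positive and nonincreasing, while $b(x)=p_{j(x)}$ is positive and nondecreasing. Hence $\min\{a(x),b(x)\}\leq\max\{a(y),b(y)\}$ for all $x$ and $y$. It follows that the number $\theta=\sup_x\min\{a(x),b(x)\}$ lies between $a(x)$ and $b(x)$ for every $x$. Therefore
$$
\log_+\frac{a(x)}{b(x)}=\log_+\frac{\theta}{b(x)}+\log_+\frac{a(x)}{\theta}.
$$
Integrating over $x$ shows that the right-hand side of (\ref{low+}) equals $B_\theta\geq B$.\smallskip

\emph{The last claim.} Take instead $k_j(u)\equiv k_j=p_j\eps_j/\eav\leq\frac12$. By (\ref{low}) and the inequality $q\log(q/p)\geq q-p$,
$$
F_c\geq\E\left(W(U)-p_J\mathbf 1\{U<\eps_J\}\right)=\eav-\sum_{j\in I}k_jp_j\eps_j\geq\eav/2 .
$$
Together with $B\leq F_c$ this gives $B+\eav\log(2e)\leq(3+\log4)F_c$. $\Box$

\begin{example}
Let $0<t<\frac12$, $\{p_i\}=\{1-2t,t,t\}$ and $\{\eps_i\}=\{0,t,t\}$. These are the actual distances for the qubit states $\diag(\frac12,\frac12)$ and $\diag(\frac12\pm t,\frac12\mp t)$. Here $\eav=2t^2$, and $W$ equals $2t$ on $[0,t)$ and vanishes elsewhere. So $B=2t^2\log2$ and
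$$
2t^2\log2\leq F\leq2t^2\log(4e).
$$
The right-hand sides of (\ref{Sh}) and (\ref{Aud}) are both equivalent to $2t^2\log(1/t)$ as $t\to0$.
\end{example}

For other data the earlier bounds can be smaller than the upper bound in (\ref{T3+}). By Theorem \ref{T3}, however, no upper bound on $F$ can improve on it by more than $\eav\log(2e)$.

\subsection{Ensembles with small probabilities}

When all $p_i$ are small, the error term of Theorem \ref{T3} can be replaced by a vanishing one. Put
\begin{equation}\label{Phi}
\Phi\doteq\int_0^1\sum_{i:\,\eps_i>u}p_i\log\frac{W(u)}{p_i}\,du=\sum_{i\in I}p_i\eps_i\log\frac1{p_i}-\int_0^1\eta(W(u))\,du .
\end{equation}
The last integral is the cumulative residual entropy \cite{CRE} of the random variable taking the value $\eps_i$ with probability $p_i$.

\begin{theorem}\label{T4}
Let $\{p_i\}_{i\in I}$ be a finite or countable probability distribution with $p_i>0$, and let $\eps_i\in[0,1]$ with $\eav>0$. Set $p_*=\max_ip_i$ and $\eps_*=\sup_i\eps_i$. Then
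\begin{equation}\label{T4+}
\Phi\leq F_c\leq F\leq\Phi+3\eps_*\sqrt{p_*\log(e/p_*)}.
\end{equation}
\end{theorem}

\textbf{Note:} Let the pair $(V,K)$ have the density $p_k\mathbf 1\{u<\eps_k\}/\eav$ on $[0,1]\times I$. The first term of (\ref{Sh}) is $\eav H(K)$, whereas $\Phi=\eav H(K|V)$. So, up to the remainder in (\ref{T4+}), one may delete the second term of (\ref{Sh}) and also subtract $\eav I(K\!:\!V)$ from the first.\smallskip

\emph{Proof.} Replacing $\log_+$ by $\log$ in $B_\theta$ gives $\Phi$. Hence $\Phi\leq B\leq F_c$.

For the upper bound take $R>1$, and use (\ref{M1}) with the choice (\ref{choice}) and $s=\theta=Rp_*$. Then $R_i=\theta/p_i\geq R$, so
$$
\psi(R_i)\leq\log\frac{\theta}{p_i}+\frac{\log R}{R-1}.
$$
Since $s\kappa=\int_0^1W(u)\,du$ and $W$ vanishes on $[\eps_*,1]$, the other two terms of (\ref{M1}) add up to
$$
\int_0^{\eps_*}\left(W\log_+\frac W\theta+\min\{W,\theta\}\right)du\leq\int_0^{\eps_*}\left(W\log\frac W\theta+\theta\right)du .
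$$
Here we used $W\log(\theta/W)\leq\theta-W$ on the set where $W<\theta$. The terms containing $\log\theta$ cancel, and $\eav\leq\eps_*$, so
$$
\chi(\mu)\leq\Phi+\eps_*\left(\frac{\log R}{R-1}+Rp_*\right).
$$
Let $l=\log(e/p_*)\in[1,1/p_*]$ and $R=1+\sqrt{l/p_*}$. Then $R\leq e/p_*$. Consequently $\log R/(R-1)\leq\sqrt{p_*l}$ and $Rp_*\leq2\sqrt{p_*l}$. $\Box$

\begin{example}
Let $p_i=1/m$ and $\eps_i=i/m$, $i=1,\dots,m$. Then $W(u)\to1-u$ as $m\to\infty$, and Theorem \ref{T4} gives
$$
F=\tfrac12\log m-\tfrac14+o(1).
$$
At the same data, the right-hand sides of (\ref{Sh}) and (\ref{Aud}) have the constant terms $\frac34-\frac12\log2\approx0.40$ and $0$, respectively, in place of $-\frac14$.
\end{example}

\begin{example}
The quantity $\Phi$ cannot replace $B$ in Theorem \ref{T3}, whatever constant is used. For two orthogonal states with probabilities $1-t$ and $t<\frac12$ we have $\chi=h(t)$, $\Phi=th(t)$ and $\eav=2t(1-t)$. So $(\chi-\Phi)/\eav=h(t)/(2t)\to\infty$ as $t\to0$.
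\end{example}

\subsection{Commuting ensembles are not always optimal}

For two states $F=F_c$. Indeed, the constraints then say that $\frac12\|\rho_1-\rho_2\|_1\leq t$, where $t=\min\{1,\eps_1/p_2,\eps_2/p_1\}$. Inequality (\ref{Aud}) gives $\chi\leq th(p_1)$, and the states $\diag(t,0,1-t)$ and $\diag(0,t,1-t)$ attain this value \cite{Aud}. In view of Theorems \ref{T3} and \ref{T4}, one might expect $F=F_c$ for all data. This is false.

\begin{theorem}\label{T5}
For every integer $m\geq4$ there are $\{p_i\}_{i=1}^m$ and $\{\eps_i\}_{i=1}^m$ for which $F>F_c$.
\end{theorem}

\emph{Proof.} It suffices to treat $m=4$. Any additional states with $\eps_i=0$ must equal the average state, so adding them multiplies both $F$ and $F_c$ by the total probability of the first four. We will construct a linear inequality between $\chi$ and the distances which holds for all commuting ensembles, and then violate it.\smallskip

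\emph{Step 1: an additive functional.} Fix $\delta\in(0,1)$ and put
$$
w=(\tfrac14,\tfrac14,\tfrac12,\delta),\quad r=1+\delta,\quad p_k=\frac{w_k}{r},\quad\Lambda=\tfrac34\log2,\quad b=\frac{r\log r}{\delta}.
$$
Note that $\sum_{k=1}^3\eta(w_k)=2\Lambda$. For a quadruple $A=(A_1,\dots,A_4)$ of positive trace class operators, let $\sigma=r^{-1}\sum_kA_k$ and
\begin{align*}
L(A)={}&\sum_{k=1}^3\Big(D(A_k\|\sigma)-\Lambda\Tr[\sigma-A_k/w_k]_+\Big)+2\Lambda\Tr\sigma\\
&+D(A_4\|\delta\sigma)-b\,\Tr[\delta\sigma-A_4]_+-c\,\Tr[A_4-\delta\sigma]_+ .
\end{align*}
The number $c$ is chosen in Step 2. The functional $L$ is positively homogeneous and additive over direct sums. If $A_k=w_k\rho_k$ for an ensemble $\mu=\{p_k,\rho_k\}$ with distances $d_k=\frac12\|\rho_k-\bar\rho\|_1$, then $\sigma=\bar\rho$ and
\begin{equation}\label{Lens}
L(A)=r\chi(\mu)-\Lambda(d_1+d_2+d_3)-(b+c)\delta d_4 .
\end{equation}

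\emph{Step 2: commuting states.} Consider scalar quadruples in the simplex $\{q\in\mathbb R_+^4:\sum_kq_k=r\}$, for which $\sigma=1$. The hyperplanes $q_k=w_k$ cut this simplex into polytopes, and $L$ is convex on each of them. At a vertex of such a polytope, at least three coordinates satisfy $q_k\in\{0,w_k\}$. So every vertex has the form $q(T,j)$, where $j\in T\subseteq\{1,2,3,4\}$ and
$$
q_j=\sum_{k\in T}w_k,\qquad q_k=0\quad(k\in T\setminus\{j\}),\qquad q_k=w_k\quad(k\notin T).
$$

Let $j\leq3$, and set $T_0=T\setminus\{4\}$ and $t=\sum_{k\in T_0}w_k\leq1$. If $4\notin T$, then
$$
L(q(T,j))=\sum_{k\in T_0}\eta(w_k)-\eta(t)-\Lambda(|T_0|-1).
$$
This is zero when $|T_0|$ is $1$ or $3$. When $|T_0|=2$, it is at most $t\log2-\Lambda\leq0$, since $t\leq\frac34$. If $4\in T$, one must add the term
$$
(t+\delta)\log(t+\delta)-t\log t-(1+\delta)\log(1+\delta),
$$
which increases in $t$ and vanishes at $t=1$. So $L(q(T,j))\leq0$ for $j\leq3$, whatever $c$ is.

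Let $j=4$. For $T=\{4\}$ the vertex is $w$, and $L(w)=0$. At the other seven vertices $q_4>\delta$, so $L$ is a strictly decreasing affine function of $c$ there. Let $c$ be the least number for which these seven values are all nonpositive. At least one of them is then zero, and we denote the corresponding vertex by $q^*$. The vertex $(0,0,0,r)$ shows that $c\geq r\log(r/\delta)-\Lambda>0$.

Thus $L\leq0$ on all scalar quadruples. Commuting states are simultaneously diagonalizable, so (\ref{Lens}) shows that every commuting ensemble with probabilities $\{p_k\}$ satisfies
\begin{equation}\label{cl}
r\chi(\mu)\leq\Lambda(d_1+d_2+d_3)+(b+c)\delta d_4 .
\end{equation}

We have also seen that $L$ vanishes at the five points
$$
(1,0,0,\delta),\quad(0,1,0,\delta),\quad(0,0,1,\delta),\quad(r,0,0,0),\quad q^*,
$$
which we call $q^{(1)},\dots,q^{(5)}$. The first three span a triangle in the section $q_4=\delta$ of the simplex, and $w$ lies in its relative interior. The last two lie on opposite sides of that section. Hence $w$ is an interior point of the convex cone in $\mathbb R^4$ generated by these five points.\smallskip

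\emph{Step 3: a noncommuting block.} Take
$$
A_{1,2}=\frac12\begin{bmatrix}1&\pm\sqrt{1-\delta}\\ \pm\sqrt{1-\delta}&1-\delta\end{bmatrix},\qquad A_3=0,\qquad A_4=\begin{bmatrix}\delta&0\\0&0\end{bmatrix}.
$$
Then $\sigma=\diag(1,z)$ with $z=(1-\delta)/(1+\delta)$. The matrices $A_1$ and $A_2$ have rank one and trace $1-\delta/2$, so
$$
D(A_1\|\sigma)+D(A_2\|\sigma)=(2-\delta)\log(1-\delta/2)-(1-\delta)\log z .
$$
The three terms of $L$ involving $A_4$ add up to $-b\delta z=-(1-\delta)\log(1+\delta)$. The term with $k=3$, together with $2\Lambda\Tr\sigma$, gives $\Lambda(1+z)$.

Put $y=z-1+2\delta=2\delta^2/(1+\delta)$. The matrices $\sigma-4A_{1,2}$ have diagonal entries $-1$ and $y-1$ and off-diagonal entries $\mp2\sqrt{1-\delta}$. For small $\delta$ each has exactly one positive eigenvalue, equal to $\frac12\big(y-2+\sqrt{16(1-\delta)+y^2}\big)$. Collecting the terms, we find
\begin{align*}
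L(A)={}&(2-\delta)\log(1-\delta/2)-(1-\delta)\log(1-\delta)\\
&+\Lambda\left(4-2\delta-\sqrt{16(1-\delta)+y^2}\right)\\
={}&-\frac{\delta^2}4+\frac{\Lambda\delta^2}2+O(\delta^3)=\frac{\log8-2}{8}\,\delta^2+O(\delta^3).
\end{align*}
Since $8>e^2$, we can fix $\delta$ so small that $L(A)>0$.\smallskip

\emph{Step 4: completion to an ensemble.} By the end of Step 2, for sufficiently small $\alpha>0$ there are $\alpha_1,\dots,\alpha_5\geq0$ such that
$$
w_k-\alpha\Tr A_k=\sum_{l=1}^5\alpha_lq^{(l)}_k,\qquad k=1,\dots,4 .
$$
Therefore the matrices
$$
\rho_k=\frac1{w_k}\left(\alpha A_k\oplus\diag\big(\alpha_1q_k^{(1)},\dots,\alpha_5q_k^{(5)}\big)\right)
$$
are states on $\mathbb C^7$. The value of $L$ at $(w_k\rho_k)_{k=1}^4$ is $\alpha L(A)>0$, so the ensemble $\mu=\{p_k,\rho_k\}$ violates (\ref{cl}). Let $\eps_k$ be its distances. As the coefficients in (\ref{cl}) are positive,
$$
rF_c\leq\Lambda(\eps_1+\eps_2+\eps_3)+(b+c)\delta\eps_4<r\chi(\mu)\leq rF.\quad\Box
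$$

\subsection{Upper bound depending on $\eav$ and on the number of states or the dimension}

For an ensemble of $n$ states, \cite[Corollary 1]{Sh} gives $\chi(\mu)\leq\eav\log n+h(\eav)$, and \cite[Theorem 5]{BLT} allows one to replace $n$ by $n-1$. The next bound shows that the binary entropy term can be asymptotically halved when $\eav\to0$, and that it can be replaced by a vanishing term when $n\to\infty$. For classical random variables, the asymptotics at small distance were investigated in \cite{Pre}.

\begin{corollary}\label{C}
Let $n\geq2$ and $\eps\in(0,1]$. Let $\mu$ be either an ensemble of at most $n$ states, or a discrete or continuous ensemble in dimension $n$. If the mean trace distance from its states to the average state is at most $\eps$, then
\begin{equation}\label{C+}
\chi(\mu)\leq\eps\log\left(n+1+2\sqrt{n/\eps}\right)+\sqrt{\eps/n}\,\log\left(1+\sqrt{n\eps}\right).
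\end{equation}
In both cases the right-hand side exceeds the best possible bound by at most $\eps\log(5e)$.
\end{corollary}

\textbf{Note:} The right-hand side of (\ref{C+}) equals $\frac\eps2\log\frac1\eps+O(\eps)$ for fixed $n$. It equals $\eps\log n+O(n^{-1/2}\log n)$ uniformly in $\eps$.\smallskip

\emph{Proof.} We use the notation of Section 2.2 in both cases. Choose measurable upper bounds $\eps_x\in[0,1]$ on the distances, with mean exactly $\eps$. There is an operator $G\geq0$ with $\Tr G\leq1$ such that $\rho_x\leq\bar\rho+n\eps_xG$ for all $x$. In the first case take $G=\frac1n\sum_{x:\,\eps_x>0}\eps_x^{-1}[\rho_x-\bar\rho]_+$, and in the second take $G=I_\H/n$.

Apply (\ref{M2}), in the form given by Theorem \ref{T2}, with $\kappa=\sqrt{n\eps}$, $\tau=\bar\rho+\kappa G$ and $R_x=1+n\eps_x/\kappa$. Since $\eps_x\psi(R_x)=(\eps_x+\kappa/n)\log R_x$, we get
$$
\chi(\mu)\leq\int_{\eps_x>0}\eps_x\log\left(n+1+\frac{n\eps_x}{\kappa}+\frac{\kappa}{\eps_x}\right)\pi(dx)+\frac\kappa n\int_\X\log\left(1+\frac{n\eps_x}{\kappa}\right)\pi(dx).
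$$
In the first integral, bound $n\eps_x/\kappa$ by $n/\kappa$ and apply Jensen's inequality for the probability measure $\eps^{-1}\eps_x\pi(dx)$. In the second, apply it for $\pi$. This gives (\ref{C+}).

For the last claim consider two ensembles, each admissible in both cases. The $n-1$ equiprobable states $\eps|i\rangle\langle i|+(1-\eps)|0\rangle\langle0|$, $i=1,\dots,n-1$, have $\chi=\eps\log(n-1)$. The $n$ orthogonal pure states with probabilities $1-\frac\eps2,\frac{\eps}{2(n-1)},\dots,\frac{\eps}{2(n-1)}$ (cf.\ \cite[Example 3]{HUB}) have mean distance $1-\sum_ip_i^2\leq\eps$ and $\chi\geq\frac\eps2\log\frac n\eps$.

So the best bound is at least $\eps\log N$, where $N=\max\{n-1,\sqrt{n/\eps}\}$. The first term of (\ref{C+}) is at most $\eps\log(5N)$, and the second is at most $\eps$. $\Box$

\end{document}
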